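# Block-rescaled empirical covariance matrices under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic spectral distribution of a block-rescaled empirical covariance matrix for any number of blocks and any correlation between them. We assume that each block is smaller than the sample size $n$ by a fixed factor, that the total dimension $d$ is $O(n)$, and that quadratic forms of the data have variance of Gaussian order. The covariance matrix only needs invertible diagonal blocks. The law is given by a variational formula. It agrees asymptotically with the law for independent blocks exactly when the population correlation is close to the identity in normalised trace norm.

For Gaussian data with $d/n$ bounded below 1, the formula can be inverted. This yields estimators of regularised log-determinants, with a rate that is minimax for equal blocks, and consistent estimators of the Bures–Wasserstein dependence coefficient. If moreover the number of blocks is fixed, the empirical coefficient satisfies a central limit theorem with explicit mean and variance.

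## Introduction

Let $d=p_1+\dots+p_k$, and let $\Sigma=(\Sigma_{ab})$ be a covariance matrix with $k\times k$ blocks, the diagonal ones being invertible. The subscript $0$ denotes the block-diagonal part of a matrix. Put
$$R=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}.$$
Up to a factor that depends only on the block sizes, the dependence coefficient of Mordant and Segers (2021), extended to several blocks by De Keyser and Gijbels (2024), equals at $R$
$$d_W^2(R,I_d)=2\big(d-\operatorname{tr}R^{1/2}\big).$$
Inference on it therefore requires the spectrum of the empirical version $\hat R$ of $R$.

Mordant (2022) obtained the arcsine law for two independent Gaussian blocks of equal size with $d/n\to1$, and asked what happens when the blocks are dependent. Three special situations are understood.

- **Independent blocks.** The limit is a free convolution of Bernoulli laws. This is due to Wachter (1980) for two blocks, which already implies the Kesten–McKay law conjectured by Mordant. Bao, Hu, Xu and Zhang (2022) treat any number of blocks and prove a central limit theorem.
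- **Two dependent blocks.** The problem reduces to canonical correlations. See Zhang (2023) for the limiting law and Ma and Yang (2021) for finite rank.
- **Blocks of size one.** El Karoui (2009) treats this case when $\|R\|$ is bounded.

We treat the general case. The idea is to multiply the blocks of $\hat R$ by the entries of an arbitrary positive definite $k\times k$ matrix. As functions of that matrix, the empirical and population log-determinants turn out to be related by a Legendre transform.

For fixed $k$ and Gaussian data, a fixed-point description of the limit could also be derived from operator-valued free probability (Helton, Rashidi Far and Speicher, 2007; Alt, Erdős, Krüger and Nemish, 2019). Related formulas for log-determinants appear in Moustakas, Simon and Sengupta (2003), Hachem, Loubaton and Najim (2007), and Mai and Speicher (2024). The contribution here is a formula whose error is uniform in the number of blocks and in $\Sigma$, together with its consequences: the extremal property of independence, the inversion, and the fluctuations under dependence.

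## 1 Spectra of block-rescaled matrices with dependent blocks

We observe $y_i=\Lambda x_i$ for $1\le i\le n$, where $\Lambda\Lambda^\top=\Sigma$. The $x_i$ are i.i.d., centred, have identity covariance, and satisfy
$$\operatorname{Var}(x^\top Ax)\le K\|A\|_F^2\quad\text{for all real matrices }A. \tag{Q}$$
Conditions of this type go back to Bai and Zhou (2008). Condition (Q) holds for independent coordinates with bounded fourth moments, and for laws with a bounded Poincaré constant. Put
$$S=\frac1n\sum_{i=1}^ny_iy_i^\top,\qquad \hat R=S_0^{-1/2}S\,S_0^{-1/2},$$
using pseudo-inverses if necessary. For Gaussian data centred at the sample mean, replace $n$ by $n-1$.

Write $\gamma=d/n$ and $\gamma_a=p_a/n$, and fix $\delta\in(0,1)$. We use two sets of assumptions, the second implying the first.

- **(A)** Condition (Q) holds, $\max_a\gamma_a\le1-\delta$, and $\gamma\le1/\delta$.
- **(G)** The data are Gaussian, $\gamma\le1-\delta$, and $n\ge n_0(\delta)$.

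Constants $C$ depend only on $K$ and $\delta$ unless stated otherwise.

For a $k\times k$ matrix $c$ and a $d\times d$ matrix $B$, let $c\circ B$ have blocks $c_{ab}B_{ab}$. Let $B\star R$ be the $k\times k$ matrix with entries $\operatorname{tr}(B_{ab}R_{ba})$. The maps $c\mapsto c\circ R$ and $B\mapsto B\star R$ are adjoint, and by Schur's product theorem both preserve positive semi-definiteness.

For positive definite $k\times k$ matrices $m$ and $c$, Stein's loss is
$$\ell(m|c)=\operatorname{tr}(c^{-1}m)-\log\det(c^{-1}m)-k.$$
We write $\ell(m)=\ell(m|I)$ and define
$$\Phi_R(c)=\min_{m\succ0}\big\{\log\det(m\circ R)+n\,\ell(m|c)\big\}. \tag{1}$$
By Lemma 1.5 below, the minimiser $m(c)$ is the unique positive definite solution of
$$m^{-1}=c^{-1}+\tfrac1n(m\circ R)^{-1}\star R. \tag{2}$$
Finally, let $J$ be the $k\times k$ matrix of ones, and set
$$c_s=I+sJ,\qquad \phi_0=\Phi_R(I)=-\sum_a\big\{(n-p_a)\log(1-\gamma_a)+p_a\big\}.$$
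Note that $c_s\circ R=I+sR$.

### 1.1 Main results

Informally: *whatever the dependence between the blocks, $\log\det(c\circ\hat R)$ is close to $\Phi_R(c)-\phi_0$, and this determines the spectrum.*

**Theorem 1.1.** If $\max_ap_a<n$, there is a unique probability measure $\mu_{R,n}$ on $[0,k]$ such that
$$d\int\log(1+sx)\,\mu_{R,n}(\mathrm dx)=\Phi_R(c_s)-\phi_0\qquad(s\ge0).$$

(a) Under (A), for $0\le s\le 1/\delta$,
$$\mathbb E\Big|\frac1d\log\det(I+s\hat R)-\int\log(1+sx)\,\mu_{R,n}(\mathrm dx)\Big|\le Cn^{-1/9}.$$
Along any sequence of models satisfying (A), the Lévy distance between the spectral distribution of $\hat R$ and $\mu_{R,n}$ tends to zero in probability as $n\to\infty$.

(b) Under (G), for every $c\succ0$,
$$\big|\mathbb E\log\det(c\circ\hat R)-\Phi_R(c)+\phi_0\big|\le C\frac dn,\qquad \operatorname{Var}\log\det(c\circ\hat R)\le C\frac{kd}n.$$

The number of blocks may grow with $n$, and $R$ may be singular or have unbounded norm.

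When $R=I$, the measure $\gamma\mu_{I,n}+(1-\gamma)\delta_0$ is the free convolution of the Bernoulli laws with parameters $\gamma_a$. For two equal blocks and $\gamma\le1$, the density of $\mu_{I,n}$ is
$$\frac{\sqrt{\big(\gamma(2-\gamma)-(x-1)^2\big)_+}}{\pi\gamma\,x(2-x)},$$
which is the arcsine density at $\gamma=1$. The next theorem says exactly when these laws appear.

**Theorem 1.2.** If $\max_ap_a<n$, then
$$\int f\,\mathrm d\mu_{R,n}\le\int f\,\mathrm d\mu_{I,n}$$
for $f(x)=\sqrt x$ and for $f(x)=\log(1+sx)$ with $s>0$. Under (A), the Lévy distance between the spectral distribution of $\hat R$ and $\mu_{I,n}$ tends to zero in probability if and only if $\operatorname{tr}|R-I|/d\to0$.

To describe the fluctuations, let $m=m(c)$ and $m'=m(c')$. Define a linear operator on real $k\times k$ matrices by
$$\mathcal T_{c,c'}(h)=\tfrac1n\,m\Big[\big\{(m\circ R)^{-1}(h\circ R)(m'\circ R)^{-1}\big\}\star R\Big]m'.$$
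With $\mathrm{Sym}$ the space of symmetric matrices, put
$$v(c,c')=-2\log\det(\mathrm{Id}-\mathcal T_{c,c'}),\qquad b(c)=\log\det(\mathrm{Id}-\mathcal T_{c,c})|_{\mathrm{Sym}}+\tfrac14v(c,c),$$
and
$$\bar b(s)=b(c_s)-b(I),\qquad \bar v(s,t)=v(c_s,c_t)-v(c_s,I)-v(I,c_t)+v(I,I).$$
We shall use the identity
$$\sqrt x=\int_0^\infty\log(1+sx)\,\nu_*(\mathrm ds),\qquad \nu_*(\mathrm ds)=\frac{s^{-3/2}}{2\pi}\,\mathrm ds. \tag{3}$$

**Theorem 1.3.** Assume (G), with $k$ fixed. Let $\nu$ be either $\nu_*$ or a finite signed measure with compact support in $(0,\infty)$, and let $f(x)=\int\log(1+sx)\,\nu(\mathrm ds)$. As $n\to\infty$, uniformly in $\Sigma$, the Lévy distance between the law of
$$\operatorname{tr}f(\hat R)-d\int f\,\mathrm d\mu_{R,n}$$
and the normal law with mean $\int\bar b\,\mathrm d\nu$ and variance $\iint\bar v\,\mathrm d\nu\,\mathrm d\nu$ tends to zero.

The choice $\nu=\nu_*$ gives the asymptotic law of the empirical dependence coefficient.

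Finally, we invert (1). For $m\succ0$, define the statistic
$$\hat L(m)=\phi_0+\max_{m\preceq c\preceq m/(1-\gamma)}\big\{\log\det(c\circ\hat R)-n\,\ell(m|c)\big\}.$$
This is a concave maximisation problem in $c^{-1}$. It is in the spirit of Girko's G-estimators; see Mestre (2008), and Cai, Liang and Zhou (2015) for the ordinary log-determinant.

**Theorem 1.4.** Assume (G).

(a) For every $m\succ0$,
$$\mathbb E\big|\hat L(m)-\log\det(m\circ R)\big|\le C\sqrt{kd/n}.$$

(b) For $k\ge2$ equal blocks, every estimator of $\log\det(I+R)$ has worst-case mean absolute error at least $C^{-1}\sqrt{kd/n}$.

(c) The quantity $d^{-1}\operatorname{tr}R^{1/2}$ can be estimated with mean absolute error at most $Cn^{-1/4}$. For every $\varepsilon>0$, it can also be estimated with error at most $C_{\delta,k,\varepsilon}\,n^\varepsilon/d$.

### 1.2 Open problems

We do not treat the extreme eigenvalues. Theorems 1.3 and 1.4 are limited to Gaussian data with $d/n$ bounded below 1, and Theorem 1.3 to a fixed number of blocks. We also do not know whether the inequality of Theorem 1.2 extends to all concave $f$.

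### 1.3 Derivation of the main results

An invertible block-diagonal change of coordinates conjugates $R$ and $\hat R$ by block-diagonal orthogonal matrices. We may therefore assume $\Sigma=R$. When $S_0$ is invertible,
$$\log\det(c\circ\hat R)=\log\det(c\circ S)-\log\det S_0. \tag{4}$$

**Lemma 1.5.** Let $\max_ap_a<n$. The minimum in (1) is attained at a unique point $m(c)$, which is the only positive definite solution of (2). The map $c\mapsto m(c)$ is order-preserving and homogeneous of degree one. Moreover,
$$m(I)=\operatorname{diag}(1-\gamma_a),\qquad (1-\gamma)c\preceq m(c)\preceq c.$$

*Proof.* Let $\sigma_a$ be the Cholesky pivots of $m$. The leading $a\times a$ submatrix of $m$ dominates $\sigma_ae_ae_a^\top$. Hence the $a$-th block pivot of $m\circ R$ dominates $\sigma_aI_{p_a}$. Up to an additive constant, the objective is thus at least
$$n\operatorname{tr}(c^{-1}m)-\sum_a(n-p_a)\log\sigma_a.$$
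Since $\sigma_a\le\operatorname{tr}m$, its sublevel sets are compact. Its critical points are the solutions of (2).

The map $\eta(m)=n^{-1}(m\circ R)^{-1}\star R$ reverses order and is homogeneous of degree $-1$. Let $m$ and $m'$ solve (2) for $c$ and $c'\preceq c$ respectively. Let $\theta$ be the largest number with $m\succeq\theta m'$. If $\theta<1$, then
$$m^{-1}\preceq c'^{-1}+\theta^{-1}\eta(m')\prec\theta^{-1}m'^{-1},$$
which contradicts maximality. This proves monotonicity and uniqueness. Homogeneity and the value of $m(I)$ follow by substitution.

Finally, $I-m^{1/2}c^{-1}m^{1/2}=m^{1/2}\eta(m)m^{1/2}$ is positive semi-definite with trace $\gamma$. This gives the last claim. ∎

In particular, under (A),
$$m(c_s)\succeq\delta I,\qquad\text{and hence}\qquad m(c_s)\circ R\succeq\delta I. \tag{5}$$

**A normalisation.** Let $Z^\circ(y)$ be the $k\times d$ matrix whose $a$-th row is $y^\top$ with the entries outside block $a$ set to zero. Then $Z^\circ(y)^\top cZ^\circ(y)=c\circ yy^\top$. Given $c\succ0$, put
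$$Z=c^{1/2}Z^\circ(y)(c\circ R)^{-1/2},\qquad \Psi(m)=\mathbb E\,Z^\top mZ,\qquad\Psi^*(B)=\mathbb E\,ZBZ^\top.$$
These congruences replace $c$ and $c\circ R$ by identity matrices, $c\circ S$ by $n^{-1}\sum_iZ_i^\top Z_i$, and $m\circ R$ by $\Psi(m)$. They preserve $\ell$ and shift all the $d\times d$ log-determinants by the same constant.

The rows of $Z$ have the form $x^\top L_a$, with $\sum_aL_a^\top L_a=I_d$. Therefore $\Psi(I)=I$ and $\operatorname{tr}\Psi^*(B)=\operatorname{tr}B$. For symmetric $B$, condition (Q) gives
$$\mathbb E\|ZBZ^\top-\Psi^*(B)\|_F^2\le K\sum_{a,b}\|L_aBL_b^\top\|_F^2=K\|B\|_F^2,\qquad \mathbb E\|Z\|_F^4\le(1+K)d^2. \tag{6}$$
Neither bound involves $k$ or $R$. This is the source of the uniformity.

Under (G), we take $x_i\in\mathbb R^d$ and let $\lambda_j$ be the smallest eigenvalue of $n^{-1}\sum_{i\le j}x_ix_i^\top$. Then $n^{-1}\sum_{i\le j}Z_i^\top Z_i\succeq\lambda_jI$. For $(1-\delta/2)n\le j\le n$, the estimate of Chen and Dongarra (2005) gives
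$$\mathbb P(\lambda_j\le u)\le(Cu)^{(j-d+1)/2}. \tag{7}$$
All the negative moments of $\lambda_j$ used below are therefore bounded.

For $A\succeq0$, let $\Phi^A_R(c)$ be defined as in (1), with $A+m\circ R$ in place of $m\circ R$.

**Proposition 1.6.** Let $c\succ0$.

(i) Under (A), if $A\succeq\kappa^{-1}(c\circ R)$ with $\kappa\ge1$, then
$$|\mathbb E\log\det(A+c\circ S)-\Phi_R^A(c)|\le C\kappa^4\gamma,\qquad\operatorname{Var}\log\det(A+c\circ S)\le C\kappa^2\gamma^2n.$$

(ii) Under (G),
$$|\mathbb E\log\det(c\circ S)-\Phi_R(c)|\le C\gamma,\qquad\operatorname{Var}\log\det(c\circ S)\le Ck\gamma.$$

*Proof.* Normalise, and take $A=0$ in case (ii). We replace the observations one at a time by deterministic matrices. The two choices made below follow the pattern of adaptive interpolation (Barbier and Macris, 2019).

Given $0\prec m_1,\dots,m_n\preceq I$, put
$$M_j=A+\frac1n\sum_{i<j}Z_i^\top Z_i+\frac1n\sum_{i>j}\Psi(m_i),\qquad B_j=M_j^{-1},\qquad Y_j=\frac1nZ_jB_jZ_j^\top.$$
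With $\bar m=n^{-1}\sum_jm_j$, telescoping gives
$$\mathbb E\log\det\Big(A+\frac1n\sum_iZ_i^\top Z_i\Big)=\log\det\big(A+\Psi(\bar m)\big)+\sum_jD_j,$$
where
$$D_j=\mathbb E\log\det(I+Y_j)-\mathbb E\log\det(I+P_j),\qquad P_j=\tfrac1nB_j^{1/2}\Psi(m_j)B_j^{1/2}.$$
Note that $\mathbb E\operatorname{tr}P_j=\mathbb E\operatorname{tr}(m_jY_j)$. We also use, for $Y\succeq0$ and $m\succ0$,
$$\log\det(I+Y)\le\operatorname{tr}(mY)+\ell(m),\quad\text{with equality at }m=(I+Y)^{-1}. \tag{8}$$

Suppose for now that the fourth moment of $\|B_j\|$ is at most $\kappa^4$, and that the same holds when one further observation is deleted from $M_j$.

*Upper bound.* Take every $m_j$ equal to a minimiser $m$ of the variational problem. Stationarity gives $m\preceq I$. By (8) and the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$D_j\le\ell(m)+\tfrac12\mathbb E\|P_j\|_F^2\le\ell(m)+\frac{\kappa^2d}{2n^2}.$$
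Summing over $j$ gives the upper bound.

*Lower bound.* The matrix $M_j$ involves only the $m_i$ with $i>j$. We may therefore choose $m_j=(I+\mathbb EY_j)^{-1}$ successively for $j=n,\dots,1$. On the positive semi-definite cone, the Hessian of $Y\mapsto\log\det(I+Y)$ is at least $-\mathrm{Id}$. Expanding around $\mathbb EY_j$, and using (8) and $\log\det(I+P_j)\le\operatorname{tr}P_j$, we obtain
$$D_j\ge\ell(m_j)-\tfrac12\mathbb E\|Y_j-\mathbb EY_j\|_F^2.$$
By (6), the variance of $Y_j$ conditional on $B_j$ contributes at most $K\kappa^2d/n^2$. The conditional mean is $\Psi^*(B_j)/n$.

Let $B'$ be the inverse obtained after deleting observation $i$ from $M_j$. Then $0\preceq B'-B_j\preceq B'Z_i^\top Z_iB'/n$, so
$$\|\Psi^*(B'-B_j)\|_F\le\operatorname{tr}(B'-B_j)\le\|B'\|^2\|Z_i\|_F^2/n.$$
The Efron–Stein inequality and (6) now give
$$\mathbb E\|Y_j-\mathbb EY_j\|_F^2\le K\kappa^2\frac d{n^2}+(1+K)\kappa^4\frac{d^2}{n^3}.$$
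By convexity, $\sum_j\ell(m_j)\ge n\ell(\bar m)$. Summing over $j$ gives the lower bound.

*The moment condition.* In case (i), it follows from $A\succeq\kappa^{-1}I$. In case (ii), it follows from (7), with $\kappa=C$, for $j\ge j_0:=\lceil(1-\delta/2)n\rceil+2$.

For these $j$ we also have $m_j\succeq C^{-1}I$. For the first choice of the $m_j$, this is Lemma 1.5. For the second, it follows from $\operatorname{tr}\mathbb EY_j\le\gamma\,\mathbb E\|B_j\|$. There are at least $\delta n/4$ such indices. Hence for $j<j_0$ the deterministic part of $M_j$ alone dominates $C^{-1}I$.

*Variances.* In case (i), deleting observation $i$ changes the log-determinant by at most $\kappa\|Z_i\|_F^2/n$. Efron–Stein and (6) give the claim.

In case (ii), let $X$ have rows $x_i^\top$, let $W=X^\top X/n$, and let $\mathcal E(W)=\sum_aL_a^\top WL_a$. We must study $F(X)=\log\det\mathcal E(W)$. With $B=\mathcal E(W)^{-1}\preceq\lambda_n^{-1}I$,
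$$\nabla F=\tfrac2nX\sum_aL_aBL_a^\top,$$
$$\nabla^2F[V,V]=\tfrac2n\operatorname{tr}\big(B\mathcal E(V^\top V)\big)-\tfrac1{n^2}\operatorname{tr}\big\{\big(B\mathcal E(X^\top V+V^\top X)\big)^2\big\}.$$
The matrix $\sum_aL_aL_a^\top$ has trace $d$ and norm at most $k$. Therefore
$$\|\nabla F\|^2\le4k\gamma\|W\|\lambda_n^{-2},\qquad\|\nabla^2F\|_{\mathrm{op}}\le\frac{2k\lambda_n^{-1}+4k^2\|W\|\lambda_n^{-2}}n. \tag{9}$$
The same bounds hold for the smooth function $\log\det(\mathcal E(W)+\varepsilon I)$. Letting $\varepsilon\downarrow0$ shows that $F$ lies in the Gaussian Sobolev space $\mathbb D^{2,4}$. The Gaussian Poincaré inequality concludes. ∎

*Proof of Theorem 1.1.* Part (b) follows from (4) and Proposition 1.6(ii), applied to $c$ and to $I$.

For (a), let $n^{-1/9}\le\varepsilon\le2n^{-1/9}$ and $A=\varepsilon I+\varepsilon^2(I+sR)$. By concavity of the log-determinant and (5),
$$0\le\log\det(A+c_s\circ S)-\log\det(\varepsilon I+c_s\circ S)\le\varepsilon(1+s)d,$$
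$$0\le\Phi^A_R(c_s)-\Phi_R(c_s)\le\operatorname{tr}A/\delta.$$
Proposition 1.6(i), with $\kappa=\max(1,\varepsilon^{-2})$, then yields
$$\mathbb E\big|\log\det(\varepsilon I+S_0+sS)-\Phi_R(c_s)\big|\le C\varepsilon d. \tag{10}$$

Now fix $\varepsilon=n^{-1/9}$. Apply (10) with $s=0$ at $\varepsilon$ and at $2\varepsilon$. Since $u\le2\log(1+u)$ on $[0,1]$, we get
$$\mathbb E\operatorname{tr}\big\{\varepsilon(S_0+\varepsilon I)^{-1}\big\}\le C\varepsilon d.$$
Let $Y$ have rows $y_i^\top$, and put
$$H=n^{-1}YS_0^{+}Y^\top,\qquad H_\varepsilon=n^{-1}Y(S_0+\varepsilon I)^{-1}Y^\top.$$
The matrix $H$ is a sum of $k$ projections and has the same non-zero eigenvalues as $\hat R$. Moreover, $H_\varepsilon\preceq H$ and $\operatorname{tr}(H-H_\varepsilon)\le\operatorname{tr}\{\varepsilon(S_0+\varepsilon I)^{-1}\}$. Also,
$$\log\det(I+sH_\varepsilon)=\log\det(\varepsilon I+S_0+sS)-\log\det(\varepsilon I+S_0).$$
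Together with (10), this shows that
$$\mathbb E\big|\log\det(I+s\hat R)-\Phi_R(c_s)+\phi_0\big|\le Cdn^{-1/9}. \tag{11}$$

To construct $\mu_{R,n}$, apply (11), with $\delta$ small enough, to Gaussian data with covariance $R\otimes I_N$, block sizes $Np_a$, and sample size $Nn$. This multiplies $\Phi_R$ and $\phi_0$ by $N$. As $N\to\infty$, any limit point of the expected spectral distributions has the required integrals. These integrals determine the Stieltjes transform by differentiation in $s$, which gives uniqueness. When $R=I$, the projections in this enlarged model are asymptotically free, which identifies $\mu_{I,n}$.

Finally, $\mu_{R,n}$ and the spectral distribution of $\hat R$ both have mean at most one. They are thus tight, and $\log(1+sx)$ is uniformly integrable for them. From any subsequence, extract a further one along which (11) gives almost sure convergence for all rational $s\in[0,1]$. Any pair of limit points of the two sequences of measures then has the same Stieltjes transform. Hence the Lévy distance tends to zero. ∎

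*Proof of Theorem 1.2.* Fischer's inequality gives $\det(m\circ R)\le\det(m\circ I)$, so $\Phi_R\le\Phi_I$. With (3), this proves the first assertion.

For $m=m(c_s)$, we have $m_{aa}\le1+s$. By (5) and concavity,
$$\Phi_I(c_s)-\Phi_R(c_s)\le\operatorname{tr}\big[(m\circ R)^{-1}\{m\circ(I-R)\}\big]\le\delta^{-1}(1+s)\operatorname{tr}|R-I|.$$
This proves sufficiency, by the last step of the previous proof.

For necessity, let $m$ be the minimiser defining $\Phi_I(I+J)$, and put $w_a=(1+\gamma_a/m_{aa})^{-1}$. Equation (2) and the Sherman–Morrison formula give
$$m=\operatorname{diag}(w)+\beta ww^\top,\qquad\beta=\Big(1+\sum_a(1-w_a)\Big)^{-1}.$$
Since $\delta\le m_{aa}\le2$, we have $w_a\ge\delta/2$ and $\beta\ge\delta^2/2$. Let $V$ be block diagonal, with blocks $(\beta w_a^2/m_{aa})^{1/2}I_{p_a}$, and let $N=V(R-I)V$. Using $m$ as a competitor for $\Phi_R$,
$$\Phi_I(I+J)-\Phi_R(I+J)\ge-\log\det(I+N).$$
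The matrix $N$ has trace zero. The function $x-\log(1+x)$ is non-negative, and is at least $x^2/2$ for $x\le0$. With $N_-$ the negative part of $N$, it follows that
$$-\log\det(I+N)\ge\tfrac12\operatorname{tr}N_-^2\ge\frac{(\operatorname{tr}|N|)^2}{8d}\ge\frac{(\operatorname{tr}|R-I|)^2}{Cd}.$$
Theorem 1.1(a) and the uniform integrability of $\log(1+x)$ finish the proof. ∎

We turn to the fluctuations. Put $\xi(c)=\log\det(c\circ S)-\Phi_R(c)$. The next lemma rests on an exact duality between the covariance and the multiplier, of the kind used for negative moments of characteristic polynomials (Fyodorov, 2002).

**Lemma 1.7.** Assume (G), with $k$ fixed. Uniformly in $R$ and in $c,c'\succ0$,
$$\mathbb E\,\xi(c)=b(c)+O(n^{-1/5}),\qquad\operatorname{Cov}\big(\xi(c),\xi(c')\big)=v(c,c')+O(n^{-1/5}).$$
Moreover, $|\bar b(s)|\le C_k\min(s,1)$ and $|\bar v(s,t)|\le C_k\min(s,1)\min(t,1)$.

*Proof. Step 1: duality.* For $u\in\mathbb R^d$, let $U=Z^\circ(u)^\top$, so that $u^\top(c\circ S)u=\operatorname{tr}(cU^\top SU)$. Let $n\hat c$ be Wishart with $n$ degrees of freedom and scale $c$. Then
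$$\mathbb Ee^{-u^\top(c\circ S)u/2}=\det(I+cU^\top RU/n)^{-n/2}=\mathbb Ee^{-u^\top(\hat c\circ R)u/2}.$$
Integrate over $u$ and insert the Wishart density. With $g$ the objective in (1) and $\pi(\mathrm dm)=(\det m)^{-(k+1)/2}\mathrm dm$ the congruence-invariant measure, we get
$$\mathbb E\det(c\circ S)^{-1/2}=\frac{\int e^{-g/2}\,\mathrm d\pi}{\int e^{-n\ell/2}\,\mathrm d\pi}. \tag{12}$$

*Step 2: Laplace's method.* Since $R$ is a sum of $d$ matrices of rank at most one, we can write $m\circ R=E^\top(I_d\otimes m)E$ for a fixed matrix $E$. Let
$$Q_m=(I_d\otimes m^{1/2})E\,(m\circ R)^{-1/2},$$
which is an isometry. For $m'=m^{1/2}(I+h)m^{1/2}$,
$$\log\det(m'\circ R)=\log\det(m\circ R)+\log\det\big(I+Q_m^\top(I_d\otimes h)Q_m\big).$$
We have $\|Q_m^\top(I_d\otimes h)Q_m\|_F^2\le d\|h\|_F^2$. It follows that $\log\det(m\circ R)-d\log\det m$ is convex in $m$. At $m=m(c)$, we therefore have both
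$$g(m')-g(m)\ge(n-d)\,\ell(I+h)$$
and, for $\|h\|\le1/2$,
$$g(m')-g(m)=\tfrac n2\langle h,(\mathrm{Id}-\tilde{\mathcal T}_{c,c})h\rangle+O(n\|h\|_F^3).$$
Here, with $\Pi_c=Q_{m(c)}Q_{m(c)}^\top$, the operator $\tilde{\mathcal T}$ is defined by
$$\langle h,\tilde{\mathcal T}_{c,c'}h'\rangle=\tfrac1n\operatorname{tr}\big[(I_d\otimes h)^\top\Pi_c(I_d\otimes h')\Pi_{c'}\big]. \tag{13}$$
It has norm at most $\gamma$, and it is conjugate to $\mathcal T_{c,c'}$ by the map $h\mapsto m(c)^{1/2}h\,m(c')^{1/2}$.

The first estimate on $g$ makes the region $\|h\|_F>n^{-2/5}$ negligible in (12). The second then gives
$$\log\mathbb Ee^{-\xi(c)/2}=-\tfrac12\Delta(c)+O(n^{-1/5}),\qquad\Delta(c):=\log\det(\mathrm{Id}-\mathcal T_{c,c})|_{\mathrm{Sym}}. \tag{14}$$

*Step 3: replicas.* Steps 1 and 2 also apply to the vector $(y,\dots,y)$, repeated $q\le4$ times, with a multiplier $c^{(1)}\oplus\dots\oplus c^{(q)}$. Indeed, its covariance still has rank at most $d$, and its blocks are still smaller than $n$. By (2), the minimiser is the direct sum of the $m(c^{(l)})$. Thus $\mathbb E\exp\{-\frac12\sum_l\xi(c^{(l)})\}$ is bounded.

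For $q=2$, the Hessian splits over the two diagonal blocks and the off-diagonal block. Hence
$$\log\mathbb Ee^{-\{\xi(c)+\xi(c')\}/2}=-\tfrac12\Delta(c)-\tfrac12\Delta(c')+\tfrac14v(c,c')+O(n^{-1/5}). \tag{15}$$

*Step 4: normal approximation.* Let $F=\int\xi\,\mathrm d\rho$, where $\rho$ is a signed measure of total variation $|\rho|$, and let $\bar F=F-\mathbb EF$. We use the second-order Poincaré inequality (Chatterjee, 2009; Nourdin, Peccati and Reinert, 2009). It provides a random variable $\tau$ such that $\mathbb E[\bar F\varphi(F)]=\mathbb E[\tau\varphi'(F)]$ for smooth Lipschitz $\varphi$, with $\mathbb E\tau=\operatorname{Var}F$ and
$$(\operatorname{Var}\tau)^{1/2}\le C\big(\mathbb E\|\nabla F\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_{\mathrm{op}}^4\big)^{1/4}.$$
By (7) and (9), the right-hand side is at most $C_k|\rho|^2/n$. Solving the resulting differential equation for the characteristic function gives
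$$\big|\mathbb Ee^{it\bar F}-e^{-t^2\operatorname{Var}F/2}\big|\le C_kt^2|\rho|^2/n. \tag{16}$$

Now take $F=\xi(c)$ or $F=\xi(c)+\xi(c')$. Its mean and variance are bounded by Proposition 1.6, and $\mathbb Ee^{-\bar F}$ is bounded by Step 3. Let $\psi(t)=\mathbb Ee^{-t\bar F}$. Truncation and the Cauchy–Schwarz inequality give
$$\psi'(t)=t\,\psi(t)\operatorname{Var}F+O(1/n)\qquad(0\le t\le1/2).$$
Therefore
$$\log\mathbb Ee^{-F/2}=-\tfrac12\mathbb EF+\tfrac18\operatorname{Var}F+O(1/n).$$
Comparing with (14) and (15) gives first the covariance, and then the mean.

*Step 5: the bounds on $\bar b$ and $\bar v$.* Lemma 1.5 gives $m(I)\preceq m(c_s)\preceq(1+sk)m(I)$. Hence $\|\Pi_{c_s}-\Pi_I\|\le C_k\min(s,1)$. Expression (13) is bilinear in the two projections, and its norm stays at most $1-\delta$ when they are replaced by contractions. The log-determinants defining $b$ and $v$ thus have bounded first and second derivatives in these arguments. The bounds follow. ∎

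The measure $\nu_*$ has infinite mass near zero. We handle this by Richardson extrapolation.

**Lemma 1.8.** For each integer $q\ge1$, there are numbers $\beta_1,\dots,\beta_q$ with the following property. For $0<\sigma\le1/(2k)$, the measure
$$\nu_\sigma=\nu_*|_{(\sigma,\infty)}+\sigma^{-1/2}\sum_{l=1}^q\beta_l\,\delta_{\sigma/l}$$
has total variation at most $C_q\sigma^{-1/2}$, and
$$\sup_{0\le x\le k}\Big|\sqrt x-\int\log(1+sx)\,\nu_\sigma(\mathrm ds)\Big|\le C_{q,k}\,\sigma^{q+1/2}.$$

*Proof.* Solve the Vandermonde system $\sum_l\beta_ll^{-j}=\{2\pi(j-1/2)\}^{-1}$ for $1\le j\le q$. The atoms then reproduce the first $q$ Taylor terms in $x$ of $\int_0^\sigma\log(1+sx)\,\nu_*(\mathrm ds)$. ∎

*Proof of Theorem 1.3.* By (4),
$$\log\det(I+s\hat R)-d\int\log(1+sx)\,\mu_{R,n}(\mathrm dx)=\xi(c_s)-\xi(I).$$
For a finite $\nu$, the theorem follows from Lemma 1.7 and (16). The stated variance is non-negative: $v$ is unchanged by the enlargement $R\mapsto R\otimes I_N$, $n\mapsto Nn$, so the variance is a limit of true variances.

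For $\nu_*$, use $\nu_\sigma$ with $\sigma=n^{-1/10}$ and $q=10$. By Lemma 1.8, this changes the statistic by $O(d\sigma^{q+1/2})=o(1)$. The squared total variation of $\nu_\sigma$ is $O(n^{1/10})$, so the errors in Lemma 1.7 and (16) remain $o(1)$. By the bounds on $\bar b$ and $\bar v$, replacing $\nu_\sigma$ by $\nu_*$ changes the mean and variance by $O(\sigma^{1/2})$. ∎

*Proof of Theorem 1.4.* (a) Given $m$, define
$$c_*^{-1}=m^{-1}-n^{-1}(m\circ R)^{-1}\star R.$$
The trace computation in Lemma 1.5 shows that $c_*\succ0$ and $m\preceq c_*\preceq m/(1-\gamma)$. By (2), $m=m(c_*)$. By (4), choosing $c=c_*$ in the definition of $\hat L(m)$ gives the value
$$\log\det(m\circ R)+\xi(c_*)-\xi(I).$$
By Proposition 1.6, this value has error at most $C\sqrt{k\gamma}$ in $L^1$. It remains to show that maximising over $c$ adds at most $C\gamma$ in expectation.

Normalise so that $c_*=I$, and write $u=c^{-1}$. Admissible $u$ then satisfy $u\preceq\delta^{-1}I$. Up to a term not depending on $u$, the objective is $G(u)-n\operatorname{tr}(um)$, where
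$$G(u)=\log\det\Big(\frac1n\sum_iZ_i^\top u^{-1}Z_i\Big)+n\log\det u.$$
Stack the $Z_i$ vertically, and let the columns of $N$ be an orthonormal basis of the orthogonal complement of the range. Jacobi's identity for complementary minors gives
$$G(u)=G(I)+\log\det\big(N^\top(I_n\otimes u)N\big). \tag{17}$$
Thus $G$ is concave. The sum defining $G$ depends on the data only through $W$, which is a sum of $d$ rank-one matrices. The same identity with $d$ terms in place of $n$ shows that $G(u)-(n-d)\log\det u$ is also concave.

The gradient of $G$ at $I$ is $n\hat m$, where
$$\hat m=I-T/n,\qquad T=\frac1n\sum_iZ_iBZ_i^\top,\qquad B=\Big(\frac1n\sum_iZ_i^\top Z_i\Big)^{-1}.$$
By (17), $0\preceq\hat m\preceq I$. For admissible $u$, we have $\ell(u)\ge\frac12\delta^2\|u-I\|_F^2$. The gain from moving from $I$ to $u$ is therefore at most
$$n\operatorname{tr}\{(u-I)(\hat m-m)\}-(n-d)\ell(u)\le Cn\|\hat m-m\|_F^2. \tag{18}$$

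We first bound the variance of $\hat m$. Let $T'$ and $B'$ be obtained by deleting observation $i$. Then
$$T-T'=\frac1nZ_iBZ_i^\top-\frac1n\sum_{j\ne i}Z_j(B'-B)Z_j^\top.$$
Both terms on the right are positive semi-definite. They have equal traces, since $\operatorname{tr}T=\operatorname{tr}T'=d$. Hence $\|T-T'\|_F\le2\|B'\|\|Z_i\|_F^2/n$. Efron–Stein, (6) and (7) give
$$\mathbb E\|\hat m-\mathbb E\hat m\|_F^2\le C\gamma^2/n.$$

Next we bound its bias. For symmetric $h$ with $\|h\|\le1/2$, identity (17) gives
$$G(I+h)\ge G(I)+n\operatorname{tr}(h\hat m)-n\|h\|_F^2.$$
On the other hand, apply Proposition 1.6(ii) at $(I+h)^{-1}$ and at $I$, using $m$ as a competitor in (1). This gives
$$\mathbb EG(I+h)\le\mathbb EG(I)+n\operatorname{tr}(hm)+C\gamma.$$
Taking $h=(\mathbb E\hat m-m)/2$ yields $n\|\mathbb E\hat m-m\|_F^2\le C\gamma$. The right-hand side of (18) thus has expectation at most $C\gamma$, which proves (a).

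(b) Let $p=d/k$ and $\Sigma_\theta=(I_k+\theta J)\otimes I_p$, so that $R_\theta=\Sigma_\theta/(1+\theta)$. For $1\le\theta\le2$,
$$\frac{\mathrm d}{\mathrm d\theta}\log\det(I+R_\theta)=\frac{p(k-1)}{1+\theta}\Big(\frac1{2+\theta(k+1)}-\frac1{2+\theta}\Big)\le-\frac d{48}.$$
Compare $\theta=1$ with $\theta=1+(np)^{-1/2}$. Only $p$ eigenvalues of $\Sigma_\theta$ change, each by a factor of at most $1+(np)^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $1/4$. The two target values differ by at least $\sqrt{kd/n}/48$. Le Cam's two-point inequality concludes.

(c) By (a) and (3), the statistic $\int_\sigma^\infty\hat L(c_s)\,\nu_*(\mathrm ds)$ estimates $\operatorname{tr}R^{1/2}$ with error at most
$$C\big(\sqrt{k\gamma}\,\sigma^{-1/2}+d\sigma^{1/2}\big).$$
Take $\sigma=n^{-1/2}$ and use $k\le d$ to obtain the first bound. For the second, use $\int\hat L(c_s)\,\nu_\sigma(\mathrm ds)$, with $\sigma=n^{-2\varepsilon}/(2k)$ and $q\ge1/\varepsilon$ in Lemma 1.8. ∎

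## References

Alt, J., Erdős, L., Krüger, T. and Nemish, Y. (2019). Location of the spectrum of Kronecker random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Bao, Z., Hu, J., Xu, X. and Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174.

Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

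Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.

De Keyser, S. and Gijbels, I. (2024). High-dimensional copula-based Wasserstein dependence. arXiv:2404.07141.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19.

Fyodorov, Y. V. (2002). Negative moments of characteristic polynomials of random matrices: Ingham–Siegel integral as an alternative to Hubbard–Stratonovich transformation. *Nuclear Phys. B* 621.

Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*

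Ma, Z. and Yang, F. (2021). Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. arXiv:2102.03297.

Mai, T. and Speicher, R. (2024). Fuglede–Kadison determinants of matrix-valued semicircular elements. arXiv preprint.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.

Mordant, G. (2022). About limiting spectral distributions of block-rescaled empirical covariance matrices. arXiv preprint.

Mordant, G. and Segers, J. (2021). Measuring dependence between random vectors via optimal transport. arXiv:2104.14023.

Moustakas, A. L., Simon, S. H. and Sengupta, A. M. (2003). MIMO capacity through correlated channels in the presence of correlated interferers and noise: a (not so) large N analysis. *IEEE Trans. Inform. Theory* 49.

Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257.

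Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.

Zhang, X. (2023). The limiting spectral distribution of the sample canonical correlation matrix. arXiv:2309.13369.
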